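# The fueling polytope of a single locomotive is universal

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convex hull of the fueling plans of one locomotive, which is a lot-sizing polytope with inventory bounds, is shown to be universal. Every polytope that has an extended formulation with an integer matrix of $L$ binary digits is an affine section of this hull, for a route with $O(L)$ equally spaced stops and a suitable tank. Some facets have exponentially large coefficients, even when the tank covers only four equal legs. For arbitrarily spaced stops, membership in the hull can be tested in strongly polynomial time if and only if the feasibility of linear programs can.

**Keywords:** Railway application, mixed integer programming, lot sizing, convex hull

## 1. Introduction

A railway that faces different fuel prices at its yards, and pays for the delay caused by each fueling, has a fixed-charge problem to solve for every locomotive. Raviv and Kaspi [1] modeled a whole fleet as a mixed integer program and brought its optimality gap close to zero by adding valid inequalities. In all their families but one, the fuel variables can be given coefficients $0$ or $\pm1$. The exception is the *locomotive decomposition inequality*, (16) in [1], which bounds the cost of one locomotive by its stand-alone optimum. Its coefficients are the fuel prices themselves. When added last, this family closed a larger share of the remaining gap than any other (91.4% in their Table 3).

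It is natural to ask whether further inequalities of the simple kind would make the price-dependent one unnecessary. This is a question about the convex hull of the plans of one locomotive, that is, about lot sizing with inventory bounds.

There are reasons to expect a simple hull. The optimization problem is solved by dynamic programming, see Love [2], and a compact extended formulation is known, see Wolsey [3]. Without the tank bound, the hull is given by the $(l,S)$ inequalities of Barany et al. [4], whose fuel coefficients are 0 or 1. With the bound, Atamtürk and Küçükyavuz [5] found classes of facets, separation algorithms, and a linear program that is exact for Wagner–Whitin costs. Di Summa and Wolsey [6] described the hull of a discrete relaxation, and Atamtürk et al. [7] derived inequalities for general capacitated paths. These works do not describe the hull in the original variables for arbitrary prices.

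This paper shows that the hull is as complicated as its extended formulation allows.

- Every polytope with an integer extended formulation is a section of the hull for a route of proportional size with equally spaced stops (Theorem 1). Only plans with three fuelings are involved.
- For arbitrarily spaced stops, testing membership in the hull is equivalent to linear programming feasibility under strongly polynomial reductions (Theorem 2).
- For every list of distinct nonnegative integers, there is an instance whose gap can be closed in the original variables only by an inequality that reproduces the list, up to scaling and a shift. Exponential coefficients are needed already when the tank covers four equal legs (Theorem 3).

Universality theorems are known for two-commodity flows (Itai [8]), traveling salesman polytopes (Billera and Sarangarajan [9]) and three-way transportation polytopes (De Loera and Onn [10]). They are the model for Theorem 1. In those cases optimization is itself at least as hard as linear programming, whereas here it is a shortest path computation. The results concern exact descriptions in the original variables. They do not prevent simple inequalities from leaving only a small gap, as they do in [1].

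Section 2 defines the model, and Section 3 proves the three theorems. Section 4 treats variants of the model, and Section 5 illustrates the construction.

## 2. Notation and mathematical formulation

One locomotive follows a fixed sequence of stops $j=0,\dots,N$. It starts with a full tank; other initial conditions are discussed in Section 4.

**Parameters**

- $s_j$: Fuel consumed between stop 0 and stop $j$, called the *position* of the stop. The positions are integers with $0=s_0<\dots<s_N$.
- $LT$: Capacity of the tank, a positive integer.
- $P_j, D_j$: Fuel price and delay cost at stop $j$, both nonnegative.

**Decision variables**

- $x_j$: Equals 1 if stop $j$ is *used* for fueling, and 0 otherwise.
- $f_j$: Fuel bought at stop $j$. The sum $f_0+\dots+f_j$ is denoted by $F_j$.

The problem is to minimize $\sum_j (D_jx_j+P_jf_j)$ subject to

$$F_j\le s_j\qquad \forall j \tag{1}$$

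$$F_{j-1}\ge s_j-LT\qquad \forall j\ge1 \tag{2}$$

$$0\le f_j\le LT\,x_j,\quad x_j\in\{0,1\}\qquad\forall j. \tag{3}$$

Constraints (1) prevent the tank from overflowing and (2) prevent it from running dry. This is the single-locomotive part of the model of [1], with the tank levels eliminated. Its solutions are called *plans*, and their convex hull is denoted by $H$. The *bill* of a point is $\sum_jP_jf_j$. A route is *uniform* if $s_j=j$ for all $j$.

A polytope $Q$ is a *section* of $H$ if $Q=\{q:\Phi(q)\in H\}$ for an injective affine map $\Phi$. Substituting $\Phi$ into any linear description of $H$ then gives a linear description of $Q$.

The following fact is well known, see [2, 3], and is proved for completeness.

**Proposition 1:** $H$ is a linear image of the unit flow polytope of an acyclic network with $O(N^3)$ arcs. The network can be built in strongly polynomial time.

**Proof:** Fix $x$. The bound $f_j\le LT$ follows from (1) and (2). The remaining constraints are bounds on the $F_j$ and relations $F_{j-1}\le F_j$ or $F_{j-1}=F_j$, where $F_{-1}=0$. At a vertex, each $F_j$ therefore equals one of the numbers $0$, $s_i$, $s_i-LT$. Create a node $(j,F_j)$ for each such value permitted by (1) and (2), and an arc for each choice of $(F_{j-1},F_j,x_j)$ permitted by (3). The paths from $(-1,0)$ to the last layer are plans, and they include all vertices of $H$. ■

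## 3. Limits to strengthening the formulation

The construction has two steps. First, a route is built whose hull encodes a cone generated by vectors of a special form. Second, every linear system is expressed through such a cone.

Let $\Pi=\{p_1<\dots<p_k\}$ be a set of positive numbers, which will serve as prices. A vector $\eta\in\mathbb R^\Pi$ is *balanced* if

$$\sum_{p}\eta(p)=0\quad\text{and}\quad\sum_p p\,\eta(p)=0 .$$

A *triple* is a balanced integer vector with exactly three nonzero entries. In order of price, these entries are $\pm(a,-c,a')$, where $a,a'>0$ and $c=a+a'$. The number $c$ is the *size* of the triple.

**Proposition 2:** Let $g_1,\dots,g_T$ be triples of sizes $c_1,\dots,c_T$ whose supports cover $\Pi$. Let $LT>n\ge 2k+1+4\sum_tc_t$ be integers. There are $2k+5T$ positions such that every route that stops at them and ends at position $LT+n$ has a point $\xi\in H$ and distinct stops $j(p)$, $p\in\Pi$, with the following properties. Write $\xi(\eta)$ for the point obtained from $\xi$ by adding $\eta(p)/(3T)$ to each $f_{j(p)}$.

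(i) If $\eta$ is balanced and $\xi(\eta)\in H$, then $\eta$ is a nonnegative combination of the triples.

(ii) If $\eta=\sum_t\zeta_tg_t$ with $\zeta\ge0$ and $\sum_tc_t\zeta_t\le\frac12$, then $\xi(\eta)$ is a convex combination of plans that use three stops and end with an empty tank.

(iii) There are prices $P\ge0$, with $P_{j(p)}=p$, under which $\xi$ has the smallest bill among the points of $H$ with the same $x$.

The positions, the point $\xi$ and the stops $j(p)$ can be computed in strongly polynomial time from $n$, $LT$, the triples and the order of $\Pi$.

**Proof:** *The stops.* Place *first stops* at positions $1,\dots,2k$, all with price 0. Let $\beta_1=2k+1$ and $\beta_{t+1}=\beta_t+4c_t$, so that $\beta_{T+1}\le n$.

Suppose that $g_t=\pm(a,-c,a')$ is supported on the prices $p<p'<p''$. It receives three *second stops* $u$, with prices $p,p',p''$, at positions $\beta_t+h_u$. The offsets $h_u$ are, respectively,

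$$a+c\;<\;2c\;<\;2(a+c).$$

They lie strictly between 1 and $4c$. The triple also receives two *third stops*. The *cheap* one is at position $LT+\beta_t$ and has price 0. The *dear* one is at position $LT+\beta_t+1$ and has price $R_t=2p''-p$.

Balance gives $p''-p'=(a/c)(p''-p)$. Hence all three second stops of the triple satisfy

$$(R_t-P_u)\,h_u=2(a+c)(p''-p)=:\gamma_t>0. \tag{4}$$

All other stops have price 0. For each $p\in\Pi$, let $j(p)$ be any second stop with price $p$.

*Regular plans.* A plan is *regular* if it uses exactly three stops, as follows. One is a second stop $u$, say of triple $t$ and with price $p_i$. Before reaching $u$, the plan fills the tank at position $2i-1$ or $2i$. At $u$ it does one of two things:

- it raises the total bought to $\beta_t$ and then uses the cheap stop of $t$; or
- it raises the total bought to $\beta_t+h_u$ and then uses the dear stop of $t$.

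At the third stop it raises the total to $n$. These plans satisfy (1)–(3) and end empty.

Consider a mixture of regular plans in which each second stop has weight $1/(3T)$. Among the plans through $u$, let $\mu_u$ be the fraction that use position $2i$, and $w_u$ the fraction that use the dear stop. Any values in $[0,1]$ are possible. The mixture satisfies

$$3T\,f_u=\beta_t-(2i-1)+h_uw_u-\mu_u . \tag{5}$$

At the first stop in position $2i$, the value of $3Tx$ is $\sum_{u:P_u=p_i}\mu_u$. At the dear stop of $t$,

$$3Tx=\sum_{u\in t}w_u,\qquad 3Tf=\sum_{u\in t}(n-\beta_t-h_u)w_u.$$

At any first stop or cheap stop, all regular plans that use it buy the same amount. Hence the coordinates at the first and third stops determine, and are determined by, the following three kinds of sums. Their values are now prescribed:

$$\sum_{u:P_u=p_i}\left(\mu_u-\tfrac12\right)=0\quad\forall i,\qquad\quad \sum_{u\in t}w_u=1,\quad\sum_{u\in t}h_uw_u=2c_t\quad\forall t. \tag{6}$$

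For one triple, the nonnegative solutions $w$ of (6) form the segment between $(0,1,0)$ and $(2a,0,a')/(a+c)$. At these two ends, the vector $(h_uw_u)$ equals $(0,2c,0)$ and $(2a,0,2a')$. The difference is $\pm2g_t$. One end $w^0$ therefore has the property that the segment is given by

$$h_u(w_u-w_u^0)=\zeta_t\,g_t(P_u)\quad(u\in t),\qquad 0\le\zeta_t\le2. \tag{7}$$

Let $\xi=(\bar x,\bar f)$ be the mixture with $w=w^0$ and $\mu_u=\frac12$ for all $u$.

*Plans compatible with $\bar x$.* Consider any convex combination of plans, with positive weights, whose $x$ part is $\bar x$. These plans use only first, second and third stops.

By (1), less than $n$ can be bought before the third stops, so each plan uses a third stop. By (2), reaching it requires buying at least $\beta_1$. The first stops supply at most $2k$, so each plan also uses a second stop. Now $\bar x$ sums to 1 over the second stops and to 1 over the third stops. Each plan thus uses exactly one stop of each of these kinds.

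A second stop of triple $t$ allows a total purchase of less than $\beta_{t+1}$. The third stop that follows it must belong to a triple $t'\le t$. Under $\bar x$, both $t$ and $t'$ are uniformly distributed on $1,\dots,T$. It follows that $t'=t$ in every plan.

*A bound on the bill.* Set $p_0=0$, and define $\psi$ on $\{0,\dots,2k\}$ by $\psi(0)=0$ and

$$\psi(2i-1)-\psi(2i-2)=\tfrac12(p_{i-1}+p_i),\qquad \psi(2i)-\psi(2i-1)=p_i .$$

The increments are positive and strictly increasing. Thus $p_ir-\psi(r)$ attains its maximum $\psi_i^*$ exactly at $r=2i-1$ and $r=2i$. This is the usual dual certificate for the rearrangement inequality.

Take one of the plans above, with second stop $u$ of triple $t$ and price $p_i$. Let $S$ be the set of positions of the first stops that it uses, let $r=\max(S\cup\{0\})$, and let $\varphi$ be the amount bought at these stops. By (1),

$$p_i\varphi\le p_ir\le\psi_i^*+\psi(r)\le\psi_i^*+\sum_{r'\in S}\psi(r'). \tag{8}$$

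Equality holds throughout if and only if $S=\{r\}$, $r\in\{2i-1,2i\}$ and $\varphi=r$.

Let $\beta_t+y$ be the total bought up to and including $u$, so that $0\le y\le h_u$. Let $\delta=1$ if the plan uses the dear stop, and $\delta=0$ otherwise. By (4),

$$(p_i-\delta R_t)\,y\ge-\delta\gamma_t , \tag{9}$$

with equality if and only if $y=\delta h_u$.

The bill of the plan is at least $p_i(\beta_t+y-\varphi)+\delta R_t(n-\beta_t-y)$. Together with (8) and (9), this gives

$$\text{bill}\;\ge\; p_i\beta_t-\psi_i^*-\sum_{r'\in S}\psi(r')+\delta\big(R_t(n-\beta_t)-\gamma_t\big). \tag{10}$$

The right-hand side is a sum of constants attached to the stops used, so it is a linear function of $x$. A plan that buys exactly $n$ in total meets (10) with equality if and only if it is regular. Averaging (10) proves (iii).

*Proof of (i).* Let $\eta$ be balanced, and let $\xi(\eta)$ be a convex combination of plans with positive weights. This point has the same $x$, total purchase and bill as $\xi$. Every plan buys at least $n$ and satisfies (10), so each of the plans is regular.

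The coordinates at the first and third stops are those of $\xi$. Hence (6) holds, and (7) holds for some $\zeta\ge0$. Sum (5) over the second stops of price $p$, and subtract the same sum for $\xi$. The terms $\mu_u-\frac12$ cancel by (6), leaving $\eta(p)=\sum_t\zeta_tg_t(p)$.

*Proof of (ii).* Define $w$ by (7). For a second stop $u$ of triple $t$ and price $p$, set

$$\mu_u=\begin{cases}\frac12+\zeta_tg_t(p)-\eta(p)&\text{if }u=j(p),\\[2pt] \frac12+\zeta_tg_t(p)&\text{otherwise.}\end{cases}$$

Then $|\mu_u-\frac12|\le\sum_tc_t\zeta_t\le\frac12$, and (6) holds. By (5), the resulting mixture is $\xi(\eta)$.

Finally, the positions and $\xi$ are given by explicit formulas that use only the order of the prices, and not their values. ■

**Encoding a linear system** – Each column of a matrix is written as a cycle of triples. Prices that are private to the column force all triples of the cycle to take the same multiplier.

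**Proposition 3:** Let $A$ be an integer matrix with $e$ nonzero entries and no zero row or column. Let $\Lambda$ be its largest absolute column sum. There are $3e$ triples, of size at most $4\Lambda+1$, whose supports cover a set $\Pi$ of at most $6e$ prices, and an injective linear map $\chi$ into the balanced vectors, with the following property. Each triple belongs to a column of $A$, and

$$\sum_t\zeta_tg_t=\chi(b)$$

holds if and only if $\zeta_t$ takes a common value $z_\ell$ on the triples of each column $\ell$, and $Az=b$. The triples, the map $\chi$ and the order of $\Pi$ can be computed in strongly polynomial time.

**Proof:** The prices are first constructed as points of a vector space. Its basis consists of $\rho_i$ and $\rho_i'$ for each row $i$, and $\alpha_\ell$ for each column $\ell$. Let $[p]$ denote the unit vector indexed by the point $p$, and define

$$\chi(b)=\sum_ib_i\Big([\rho_i]+[\rho_i']-2\big[\tfrac12(\rho_i+\rho_i')\big]\Big).$$

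This map is injective, and its values are balanced.

Fix a column $A_\ell$ with $s$ nonzero entries. List the nonzero terms of $\chi(A_\ell)$ as $m_1[q_1],\dots,m_{3s}[q_{3s}]$. The terms at the $\rho_i$ come first, then those at the $\rho'_i$, and then those at the midpoints, each group in increasing order of $i$. For $\nu=0,\dots,3s$, set

$$M_\nu=1+2\sum_i|A_{i\ell}|+\sum_{\tau\le\nu}m_\tau,\qquad o_\nu=\frac{M_0\,\alpha_\ell+\sum_{\tau\le\nu}m_\tau q_\tau}{M_\nu}.$$

Then $1\le M_\nu\le4\Lambda+1$. Since $\chi(A_\ell)$ is balanced, $M_{3s}=M_0$ and $o_{3s}=o_0$.

The points $o_0,\dots,o_{3s-1}$ are distinct because they involve different sets of basis vectors. Indeed, the $\rho_i$ enter one at a time, then the $\rho_i'$ enter one at a time, and then the pairs $\rho_i,\rho'_i$ leave in the same order. All these points involve $\alpha_\ell$, so they also differ from the points of the rows and of the other columns.

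The triples of column $\ell$ are

$$M_{\nu-1}[o_{\nu-1}]+m_\nu[q_\nu]-M_\nu[o_\nu],\qquad\nu=1,\dots,3s .$$

Each is balanced by the definition of $o_\nu$, and its size is $\max\{M_{\nu-1},M_\nu\}$. Their sum is $\chi(A_\ell)$.

The point $o_\nu$ occurs in exactly two cyclically consecutive triples, with opposite coefficients, and it does not occur in $\chi(b)$. The equations at these points say that the multipliers of the column share a value $z_\ell$. The remaining equations then read $\chi(Az)=\chi(b)$.

It remains to replace the points by numbers. Apply the linear functional with coefficients $1,\epsilon,\epsilon^2,\dots$, and add a constant that makes all values positive. Balance is preserved. For small $\epsilon>0$, the values are distinct and follow the lexicographic order of the points. This order can be computed without choosing $\epsilon$. ■

**Universality** – The two propositions now give the main result. Any extended formulation can be brought to the form used below by adding slack variables and splitting free variables.

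**Theorem 1:** Let
$$Q=\{q: Az=Bq+d\text{ for some }z\ge0\}$$
be nonempty and bounded. Suppose that $A$ is an integer matrix with no zero row or column, and that its nonzero entries have $L$ binary digits in total. Then, for all integers $LT>n\ge1100L$, the polytope $Q$ is a section of the hull $H$ of the uniform route with $N=LT+n$. Every point of this section is a convex combination of plans that use three stops.

**Proof:** The entries are first made small by binary expansion, as in [10]. For each nonzero $A_{i\ell}$ and each of its digit positions $h=0,1,\dots$, introduce a variable $z_{i\ell h}\ge0$. Add the equations $z_{i\ell,h+1}=2z_{i\ell h}$. For consecutive nonzero entries $A_{i\ell},A_{i'\ell}$ of a column, add $z_{i\ell0}=z_{i'\ell0}$. In row $i$, replace $A_{i\ell}z_\ell$ by the signed sum of the variables $z_{i\ell h}$ whose digits equal 1.

This gives a system $A'z'=B'q+d'$ for the same $Q$. It has $L$ columns, each with at most four nonzero entries and absolute sum at most 5.

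Proposition 3 yields $T\le12L$ triples of size at most 21, on $k\le2T$ prices. Since
$$2k+1+4\sum_tc_t\le88T+1\le1100L,$$
Proposition 2 applies. For $\varepsilon>0$, let

$$\Phi(q)=\xi\big(\varepsilon\,\chi(B'q+d')\big).$$

The polytope $Q$ contains no line, so $B$ is injective, and hence so is $\Phi$.

If $\Phi(q)\in H$, then Propositions 2(i) and 3 give $q\in Q$. Conversely, choose a nonnegative solution $z'$ for each vertex of $Q$. For small enough $\varepsilon$, Proposition 2(ii) applies to all these finitely many solutions. By convexity, all of $\Phi(Q)$ lies in the hull of the plans that use three stops. ■

Taking $n=1100L$ and $LT=n+1$ gives a route with $O(L)$ stops. Taking $LT$ larger brings the ratio $s_N/LT$ arbitrarily close to 1. In the other direction, Proposition 1 gives every section of $H$ an extended formulation with $O(N^3)$ variables. The restriction to polytopes with small extended formulations is therefore necessary.

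**Separation** – An exact separation routine must in particular decide whether a given point lies in $H$.

**Theorem 2:** For routes with arbitrary integer positions, membership of a rational point in $H$ can be decided in strongly polynomial time if and only if the feasibility of systems $Az=b,\ z\ge0$ with integer data can. A system whose matrix has $e$ nonzero entries reduces to one membership query on a route with $O(e)$ stops.

**Proof:** By Proposition 1, a membership query is a linear feasibility problem with $O(N^3)$ variables.

For the converse, zero rows and columns of $A$ are handled trivially, so assume that there are none. If the system is feasible, then Cramer's rule and Hadamard's inequality give a basic solution whose entries are at most
$$Z=(1+\|b\|_1)\prod_\ell\|A_\ell\|_1 .$$

Apply Proposition 3 directly to $A$. Then apply Proposition 2 with the smallest admissible $n$ and $LT$, keeping only the required stops and the two ends of the route. There are at most $27e+2$ stops.

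Let $\varepsilon=1/(2Z\sum_tc_t)$. By Propositions 2 and 3, the point $\xi(\varepsilon\chi(b))$ lies in $H$ if and only if the system is feasible. The number of arithmetic operations is polynomial in $e$, and all numbers have polynomial length. ■

A strongly polynomial separation algorithm for one locomotive would thus answer the rational version of Smale's question on linear programming [11].

**Unavoidable coefficients** – A *formulation* is a finite system of linear inequalities in $(x,f)$, written with "$\ge$", that are valid for $H$. It is *exact* for given costs if its linear programming value equals the optimal cost of a plan. Equivalently, it implies the locomotive decomposition inequality for those costs.

A list of numbers $(b_1,\dots,b_m)$ is *unavoidable* on a route if there are stops $j_1,\dots,j_m$ and costs $P,D\ge0$ with the following property. Every formulation that is exact for these costs contains an inequality whose coefficient on $f_{j_i}$ is $\lambda+\kappa b_i$ for all $i$, for some $\lambda$ and some $\kappa>0$.

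**Proposition 4:** Suppose that $(\bar x,\bar f)\in H$ has the smallest bill, under prices $P\ge0$, among the points of $H$ with $x=\bar x$. Then there are delay costs $D\ge0$ with the following property. In every formulation that is exact for $P$ and $D$, the vector $P$ is a nonnegative combination of the fuel coefficient vectors of the inequalities that are tight at $(\bar x,\bar f)$.

**Proof:** Raising any $x_j$ to 1 keeps a plan feasible. Hence $(x,f)\in H$ and $x\le\bar x$ imply $(\bar x,f)\in H$. The point therefore minimizes the bill over $H$ subject to $x\le\bar x$. Let $D\ge0$ be optimal dual multipliers of these last constraints.

Then $(\bar x,\bar f)$ minimizes $\sum_j(D_jx_j+P_jf_j)$ over $H$, and so also over every exact formulation. The claim follows from complementary slackness. ■

**Theorem 3:**

(a) Let $b_1,\dots,b_m\ge2$ be distinct integers with $L$ binary digits in total, where $m\ge1$. If $LT>n\ge10L+5$, then the list $(0,1,b_1,\dots,b_m)$ is unavoidable on the uniform route with $N=LT+n$.

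(b) For every $LT\ge4$ and $K\ge1$, the list $(0,2,4,8,\dots,2^K)$ is unavoidable on the uniform route with $N=(K+2)(LT-1)$.

**Proof of (a):** Let $\Pi$ consist of 0, 1 and all numbers $\lceil b_i/2^h\rceil$ with $h\ge0$. For each $p\in\Pi$ with $p\ge2$, take the triple
$$[p\bmod2]-2\big[\lceil p/2\rceil\big]+[p].$$
There are $T\le L$ triples, each of size 2, and they cover the $T+2$ members of $\Pi$. By induction on $p$, a vector orthogonal to all the triples is an affine function of $p$.

Add 1 to all members of $\Pi$ to make them positive, and apply Proposition 2. Let $\eta=\varepsilon\sum_tg_t$ for a small $\varepsilon>0$. The points $\xi(\eta\pm\varepsilon g_t)$ all lie in $H$. If a valid inequality is tight at $\xi(\eta)$, its coefficients on the variables $f_{j(p)}$ are therefore orthogonal to every triple. They have the form $\lambda+\kappa p$.

The point $\xi(\eta)$ has the same $x$ and the same bill as $\xi$, so Proposition 4 applies to it. Since $P_{j(p)}=p$, some inequality of the combination has $\kappa>0$.

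**Proof of (b):** Let $\Delta=LT-1$. For $i=1,\dots,K$, *pair* $i$ consists of stop $i\Delta$, with price 0, and stop $i\Delta+1$, with price $2^i$. All other prices are 0. Let $\bar x$ equal $\frac12$ at both stops of each pair, 1 at stop $(K+1)\Delta$, and 0 elsewhere.

Consider a plan that has positive weight in a mixture with $x=\bar x$. Skipping a pair would require a run of at least $2\Delta-1>LT$ without fueling. The plan therefore uses exactly one stop of each pair. Let $u_i=1$ if it uses stop $i\Delta+1$ and $u_i=0$ otherwise, and set $u_0=u_{K+1}=0$.

Let $r_i$ be the tank level on arrival at stop $(i+1)\Delta$. Then $r_0=1$, and the amount bought at pair $i$ is $\Delta+r_i-r_{i-1}$. Feasibility up to stop $(K+1)\Delta$ amounts to
$$u_{i+1}\le r_i\le1+u_i .$$

Checking the four values of $(u_i,u_{i+1})$ shows that $r_i(u_i-2u_{i+1})\ge-2u_{i+1}$. Equality holds for $r_i=0,1,2$ in the cases $(1,0),(0,1),(1,1)$, respectively, and for every $r_i\in[0,1]$ in the case $(0,0)$. Hence

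$$\text{bill}=\Delta\sum_{i=1}^K2^iu_i+\sum_{i=0}^K2^ir_i(u_i-2u_{i+1})\;\ge\;(\Delta-1)\sum_{i=1}^K2^iu_i . \tag{11}$$

Choose $u\in\{0,1\}^K$ uniformly at random, and choose the levels so that (11) is tight. In the case $(0,0)$ with $i\ge1$, let $r_i$ be 0 or 1 with equal probability. At stop $(K+1)\Delta$, buy just enough to finish. The mean of this random plan has $x=\bar x$, and by (11) it satisfies the hypothesis of Proposition 4.

A valid inequality that is tight at this mean is tight at all these plans. Varying the levels $r_i$ when $u=0$ shows that its fuel coefficients at the stops $\Delta,2\Delta,\dots,(K+1)\Delta$ share a value $\lambda$. Write $\lambda+\pi_i$ for its fuel coefficient at stop $i\Delta+1$.

All the plans buy the same total. On them, the left-hand side of the inequality is thus an affine function of $u$ plus

$$\sum_{i=1}^{K-1}r_i(\pi_iu_i-\pi_{i+1}u_{i+1})=\sum_{i=1}^{K-1}\big((2\pi_i-\pi_{i+1})\,u_iu_{i+1}-\pi_{i+1}u_{i+1}\big).$$

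The left-hand side is constant on $\{0,1\}^K$, so $\pi_{i+1}=2\pi_i$, that is, $\pi_i=\kappa2^i$. By Proposition 4, every exact formulation has such an inequality with $\kappa>0$. ■

Theorem 3 applies in particular to a minimal description of $H$. On a uniform route with $LT\ge2$, no equation of $H$ involves a variable $f_j$ with $j\ge1$. Indeed, a plan that uses every stop and leaves each stop $j\ge1$ with $LT-\frac12$ in the tank remains feasible when any of these variables is perturbed. The lists above therefore occur in facets.

For example, let $LT=4$ and $N=3(K+2)$. Then some facet has a coefficient of absolute value at least $2^{K-2}$ in every scaling to integers. Keeping the tank levels as variables, as in [1], can lower this bound by at most a factor $N+1$.

## 4. Extensions

Theorem 1 and the reduction from linear programming in Theorem 2 carry over to the following variants.

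**Operational rules** may limit the number of fuelings, and the tank may be required to be empty at the end of the route. Part (ii) of Proposition 2 uses only plans with three fuelings that end empty, and part (i) remains true when plans are removed. Both results thus hold for any set of rules that admits all such plans.

For an **initial inventory** below $LT$, the plans that fill the tank at stop 0 span a face of the hull. This face is a translate of the face $x_0=0$ of $H$, which contains the sections constructed above. Both results hold with one more fueling, at the origin.

With an empty tank at both ends, a uniform route is the lot-sizing problem with unit demands and a constant inventory bound. This case has a sharp threshold. If $s_N\le LT$, the tank bound is redundant and the hull is described by the inequalities of [4]. For every fixed $\delta>0$, the hulls of the uniform routes with $s_N\le(1+\delta)LT$ are universal, with $O(L(1+1/\delta))$ stops.

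In a **cyclic schedule**, stop $N$ is identified with stop 0. A plan that buys $LT$ at this stop arrives empty and leaves full. These plans span a face that again contains a copy of each section.

The **fleet model** of [1] also has contracting variables. Take one locomotive, give each stop its own yard, and let each truck hold at least $LT$. Fixing the number of trucks at every yard to 1 gives $H$ as a section of the hull of the full model.

## 5. Numerical example

The smallest case of Proposition 2 has $\Pi=\{1,2,3\}$ and the single triple $(1,-2,1)$. Take $n=15$ and $LT=16$. The second stops are at positions 10, 11 and 13. The cheap stop is at 23, the dear stop is at 24 with price 5, and the route ends at 31. Table 1 lists the twelve regular plans.

| First stop | Second stop (price) | Purchases via stop 23 | Bill | Purchases via stop 24 | Bill |
|---|---|---|---|---|---|
| 1 | 10 (1) | 1, 6, 8 | 6 | 1, 9, 5 | 34 |
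| 2 | 10 (1) | 2, 5, 8 | 5 | 2, 8, 5 | 33 |
| 3 | 11 (2) | 3, 4, 8 | 8 | 3, 8, 4 | 36 |
| 4 | 11 (2) | 4, 3, 8 | 6 | 4, 7, 4 | 34 |
| 5 | 13 (3) | 5, 2, 8 | 6 | 5, 8, 2 | 34 |
| 6 | 13 (3) | 6, 1, 8 | 3 | 6, 7, 2 | 31 |

Table 1: The regular plans for one triple

In every row, using stop 24 raises the bill by the same amount, 28, as (4) requires.

Compare two mixtures that give equal weight to the six rows. In the first, stop 24 is used by exactly the plans through stop 11. In the second, it is used by two thirds of the plans through stop 10 and one third of the plans through stop 13. The mixtures agree in every coordinate except $f_{10}$, $f_{11}$ and $f_{13}$, where they differ by $\frac23(1,-2,1)$.

This exchange realizes one triple. With many triples, the first stops allow fuel to be moved between any second stops of equal price, and this connects the exchanges into a linear system. Whether plans with only two fuelings already give a universal hull is not settled here.
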